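\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\sF}{{\mathsf F}}
\newcommand{\sG}{{\mathsf G}}
\newcommand{\sH}{{\mathsf H}}
\newcommand{\sL}{{\mathsf L}}
\newcommand{\sM}{{\mathsf M}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\Hx}{{\mathcal X}}
\newcommand{\Hl}{{\mathcal V}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\ps}[1]{\langle #1\rangle}
\newcommand{\wn}{{\widetilde\nabla}}
\newcommand{\eps}{\varepsilon}

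\begin{document}

\title{Making Any Deterministic Algorithm Fully Stochastic:\\
A One-Pass, Nearly Instance-Optimal Primal-Dual Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider any algorithm that adaptively requests $q$ expectations, in $T$ rounds,
under an unknown distribution $\mu$. We show how to run it in one pass over $n$
i.i.d.\ samples, with expected memory polynomial in $q$ and $\log n$. With high
probability, the whole run is exactly a noiseless run for one distribution
$\nu$ whose squared Hellinger distance to $\mu$ is $O(qT^2\log n/n)$. No
stability of the algorithm and no moment condition is required. We apply this
to composite convex problems in which all the functions and the linear operator
are expectations. The outcome is a one-pass method, using only subgradients,
proximity operators and matrix-vector products, that attains the local minimax
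error of each instance up to a numerical error. The price is a factor in the
sample size that is polynomial in the dimension and in the number of digits of
numerical accuracy.
\end{abstract}

\section{Introduction}

Let $\Hx$ and $\Hl$ be Euclidean spaces, and consider the problem
\begin{equation}
\label{pb}
\min_{x\in\Hx}\ \sF(x)+\sG(x)+\sH(\sL x),
\end{equation}
with $\sF,\sG,\sH$ convex and $\sL:\Hx\to\Hl$ linear. Primal-dual methods
\cite{cp,condat,vu} look for a saddle point of
$\sF(x)+\sG(x)-\sH^\star(\lambda)+\ps{\sL x,\lambda}$. Bianchi, Hachem and Salim
\cite{bhs} studied the \emph{fully stochastic} case, where $\sF$, $\sG$,
$\sH^\star$ and $\sL$ are all expectations under a distribution $\mu$ that is
seen only through a stream of samples. Building on \cite{bh}, they proved under
eight assumptions that the averaged iterates of a decreasing-step algorithm
converge almost surely. They gave no rate.

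Their work suggests two questions. Stochastic splitting methods are designed one
at a time, each with its own control of the noise \cite{bhs,bh,cpes}. Can an
\emph{arbitrary} deterministic method be run on a stream and keep its
guarantees? And can a method that forgets its samples be nearly as accurate,
\emph{on each instance}, as the best estimator with access to all of them?

We answer both questions. In a fully stochastic problem the only unknown is
$\mu$. One may therefore try to attribute all the sampling noise to a
perturbation of $\mu$, as in the backward error analysis of numerical linear
algebra. Fresh mini-batches do not allow this. The estimates they give at
different iterations need not be expectations under any common distribution,
and need not even be values of a monotone operator. We instead reweight each
batch so that it reproduces all the earlier estimates exactly, and we keep a
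small number of exceptional samples that make this possible.

Theorem~\ref{th:main} shows that all the estimates are then exact for a single
distribution $\nu$ close to $\mu$. Whatever is known about the deterministic
algorithm holds verbatim for $\nu$. Theorem~\ref{th:pd} applies this to a
cutting-plane method for \eqref{pb}. In total dimension $d$, its last iterate is
within $\eps$ of the saddle point of a slightly regularized problem for a
distribution at squared Hellinger distance $O(d^4\log^4(1/\eps)/n)$ from $\mu$.
Corollary~\ref{cor} deduces near optimality on each instance.

The benchmark for this optimality is the Hellinger modulus of continuity of
Donoho and Liu \cite{dl}. Zhu, Chatterjee, Duchi and Lafferty \cite{zcdl}
introduced an analogous benchmark for stochastic subgradient oracles. They
attained it up to logarithms in dimension one, and left higher dimensions open.
In higher dimensions, online methods are known to be optimal asymptotically
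under local smoothness and regularity conditions \cite{dr,ddj}. They are also
nearly optimal in finite samples for smooth strongly convex problems, once $n$
exceeds a threshold that depends on the conditioning
\cite{fgks,khamaru,jp}. These results are sharper than ours where they apply.
For nonsmooth monotone inclusions, Areces, Duchi and Sommers \cite{ads1,ads2}
obtain nearly stationary points by solving perturbed empirical problems, which
uses the whole sample. We know of no earlier one-pass method that reaches the
benchmark in any dimension, without smoothness, and with random constraints and
a random linear operator.

The algorithms covered by Theorem~\ref{th:main} are the statistical query
algorithms of Kearns \cite{kearns}. In that model each answer is only accurate
up to a tolerance, and robustness has to be proved for each algorithm, as is done
in \cite{fgv} for convex optimization. Reweighting a sample to match given
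totals is the calibration of Deville and S\"arndal \cite{ds}. Calibrating on
earlier estimates is known in survey statistics as repeated weighting
\cite{houbiers}. Our proof also uses offset symmetrization \cite{lrs} and a
leave-one-out bound on leverage scores \cite{clmmps}. The contribution is to
show that calibration can be repeated adaptively, with nonnegative weights and
small memory, under no distributional assumption, while the squared error grows
only additively.

Section~\ref{sec:pb} describes the algorithms, states the results and treats an
example. Sections~\ref{sec:proof} and~\ref{sec:proof2} contain the proofs.

\paragraph*{Some notations.}
We write $\nu(\varphi)=\int\varphi\,d\nu$, and $\delta_s$ for the Dirac mass at
$s$. The squared Hellinger distance between two probability measures is
\[
h^2(\nu,\mu)=\tfrac12\int(\sqrt{d\nu}-\sqrt{d\mu})^2=1-\int\sqrt{d\nu\,d\mu}.
\]
The semidefinite order is $\preceq$, and $r_+=\max(r,0)$. The proximity operator
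of a convex function $u$ is $\prox_u$. Its Moreau envelope $u_\gamma$ has the
monotone, $\gamma^{-1}$-Lipschitz gradient
$\nabla u_\gamma=(I-\prox_{\gamma u})/\gamma$. Standard facts on convex functions
and monotone operators are taken from \cite{bc}. The letter $C$ denotes
numerical constants.

\section{Problem description and main results}
\label{sec:pb}

Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with distribution $\mu$ on a measurable space
$\Xi$. A \emph{procedure with $T$ rounds} works as follows. In round $t$ it
issues a query $\psi_t:\Xi\to\bR^{d_t}$ and receives an answer
$y_t\in\bR^{d_t}$. The dimensions $d_t\ge1$ are fixed. The query may depend on
$y_1,\dots,y_{t-1}$ in any way, provided $\psi_t(s)$ is jointly measurable in
$s$ and these answers. A \emph{noiseless run for $\nu$} is one in which
$y_t=\nu(\psi_t)$ for all $t$. We set
\[
q=1+d_1+\dots+d_T,\qquad \Phi_t=(1,\psi_1,\dots,\psi_t),\qquad
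Y_t=(1,y_1,\dots,y_t),
\]
viewing $\Phi_t$ and $Y_t$ as column vectors, with $\Phi_0=Y_0=1$.

Fix $\delta\in(0,1)$ and let
\begin{equation}
\label{param}
R=400\,q\log\frac{3n}{\delta},\quad K=\lceil400\,TR\rceil,\quad
b=K\Big\lfloor\frac{n}{2TK}\Big\rfloor,\quad \rho=\frac{8T^2R}{n}.
\end{equation}
The \emph{calibrated oracle} answers the query of round $t$ in three steps.

\begin{enumerate}
\item Read the next $b$ samples, with index set $I_t$. Divide $I_t$ into $K$
consecutive groups $I_{t,k}$ of equal size, and retain only the matrices
\[
\Gamma_{t,k}=\sum_{i\in I_{t,k}}\Phi_t(\xi_i)\Phi_t(\xi_i)^\top .
\]

\item Read $b$ more samples, with index set $S_t$. Call $i\in S_t$
\emph{ordinary} if $\Phi_t(\xi_i)\Phi_t(\xi_i)^\top\preceq\Gamma_{t,k}$ for at
least $K/2$ values of $k$. In that case, add $\Phi_t(\xi_i)\Phi_t(\xi_i)^\top$ to
a running sum $\Gamma_t$ and discard $\xi_i$. Otherwise, keep $\xi_i$. Let $O_t$
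be the set of ordinary indices in $S_t$, and $E_t$ the set of all indices kept in
rounds $1,\dots,t$.

\item Solve the quadratic program
\begin{equation}
\label{qp}
\begin{aligned}
\min_{w,\alpha}\quad&\frac12\sum_{i\in S_t}(w_i-1)^2+\sum_{j\in E_t}\alpha_j\\
\text{s.t.}\quad&\sum_{i\in S_t}w_i\Phi_{t-1}(\xi_i)
 +\sum_{j\in E_t}\alpha_j\Phi_{t-1}(\xi_j)=b\,Y_{t-1},\\
&\alpha\ge0,\qquad w_i\ge0\ \text{ for } i\in S_t\cap E_t,
\end{aligned}
\end{equation}
and answer
\[
y_t=\frac1b\Big(\sum_{i\in S_t}w_i\psi_t(\xi_i)
 +\sum_{j\in E_t}\alpha_j\psi_t(\xi_j)\Big).
\]
Ties are broken by taking the optimal $\alpha$ of least norm. If \eqref{qp} is
infeasible, answer $y_t=0$.
\end{enumerate}

Step 3 does not need the discarded samples. Their weights have no sign
constraint, so at the optimum $w_i=1+\ps{\theta,\Phi_{t-1}(\xi_i)}$ on $O_t$ for
some vector $\theta$. After this substitution, the cost, the constraint and the
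answer depend on the ordinary samples only through $\Gamma_t$. Besides the kept
samples and the data of \eqref{qp}, the oracle thus holds $K+1$ matrices of size
at most $q\times q$. It evaluates each query at most once on each sample.

\begin{theorem}
\label{th:main}
Run any procedure with $T$ rounds against the calibrated oracle, and assume
$n\ge2TK$. The expected number of samples kept is at most $4qKT$. With
probability at least $1-\delta$, there is a probability measure $\nu$ on $\Xi$
for which all the queries issued are integrable, and
\begin{equation}
\label{exact}
y_t=\nu(\psi_t)\quad\text{for } t=1,\dots,T,\qquad\qquad h^2(\nu,\mu)\le\rho .
\end{equation}
Moreover, $\nu=w\mu+\sum_{j\le n}a_j\delta_{\xi_j}$ with $0\le w\le2$, $a_j\ge0$
and $\sum_j a_j\le\rho$.
\end{theorem}

Nothing is assumed about $\mu$, the size of the queries, or the sensitivity of
the procedure to its inputs. The theorem covers constant-step primal-dual
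iterations, as well as Newton's method, line searches, or the EM algorithm. It
extends to randomized procedures by conditioning on their seed.

We now turn to Problem~\eqref{pb}, with the data of \cite{bhs}. Let
$f:\Xi\times\Hx\to\bR$, $g:\Xi\times\Hx\to(-\infty,\infty]$ and
$p:\Xi\times\Hl\to(-\infty,\infty]$ be proper convex normal integrands. Let
$\wn f(s,x)$ be a jointly measurable subgradient of $f(s,\cdot)$ at $x$, and let
$L(s):\Hx\to\Hl$ be a measurable linear map. The objects $\sF$, $\sG$,
$\sH^\star$ and $\sL$ are the expectations of $f$, $g$, $p$ and $L$ under $\mu$.
Replacing $\mu$ by $\nu$ gives \emph{the problem for $\nu$}.

Write $z=(x,\lambda)$, $d=\dim\Hx+\dim\Hl$ and $u(s,z)=g(s,x)+p(s,\lambda)$. For
$\gamma,\eta\in(0,1]$, define
\begin{equation}
\label{a}
a(s,z)=\begin{bmatrix}\wn f(s,x)+L(s)^\top\lambda\\ -L(s)x\end{bmatrix}
+\frac1\gamma\begin{bmatrix}x-\prox_{\gamma g(s,\cdot)}(x)\\
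\lambda-\prox_{\gamma p(s,\cdot)}(\lambda)\end{bmatrix}+\eta z .
\end{equation}
One evaluation of $a$ takes the same operations as one iteration of the
algorithm of \cite{bhs}. It corresponds to the regularized Lagrangian in which
$g$ and $p$ are replaced by their Moreau envelopes and
$\frac\eta2(\|x\|^2-\|\lambda\|^2)$ is added. We denote by
$z_{\gamma,\eta}(\nu)$ the saddle point of this Lagrangian for $\nu$. Its
existence and uniqueness are checked in Section~\ref{sec:proof2}.

The primal-dual algorithm starts from $z_1=0$ and $\cK_0=\Hx\times\Hl$. For
$t=1,\dots,T$ it computes
\begin{equation}
\label{algo}
\begin{aligned}
y_t&=\text{the answer of the calibrated oracle to } \psi_t=a(\cdot,z_t),\\
\cK_t&=\cK_{t-1}\cap\{z:\ \ps{y_t,z-z_t}+\eta\|z-z_t\|^2\le0\},\\
z_{t+1}&=\text{the center of gravity of }\cK_t .
\end{aligned}
\end{equation}
The set $\cK_t$ is a finite intersection of balls. If it has no interior, it is
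either a point, taken as $z_{t+1}$, or empty, in which case $z_{t+1}=z_t$. The
deterministic part of \eqref{algo} is the classical center of gravity method. See
\cite{nor} for cutting planes with monotone operators, and \cite{bls} for
localization by balls.

\begin{theorem}
\label{th:pd}
Suppose that the following conditions hold.
\begin{enumerate}
\item\label{A1} There is a $\mu$-integrable function $\beta:\Xi\to[1,\infty)$
such that, for all $s$ and $x$,
\[
\|L(s)\|\le\beta(s),\quad \|\prox_{u(s,\cdot)}(0)\|\le\beta(s),\quad
\|\wn f(s,x)\|\le\beta(s)(1+\|x\|).
\]
\item\label{A2} With $B=4n\mu(\beta)/\delta$, the parameters satisfy
$0<\eps\le1/B$, $\gamma,\eta\in[\eps,1]$, $T=\lceil34\,d\log(1/\eps)\rceil$ and
$n\ge2TK$, where $q=1+dT$ in \eqref{param}.
\end{enumerate}
Then, with probability at least $1-2\delta$, there is a probability measure $\nu$
of the form given in Theorem~\ref{th:main} such that $\nu(\beta)\le B$ and
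\[
\|z_{T+1}-z_{\gamma,\eta}(\nu)\|\le\eps,\qquad
h^2(\nu,\mu)\le\rho\le\frac{C\,d^4\log^4(1/\eps)}{n}.
\]
The algorithm reads the stream once, evaluates $a$ at most $T$ times per sample,
and keeps at most $Cd^6\log^5(1/\eps)$ samples in expectation.
\end{theorem}

To compare this with all other estimators, consider the neighborhood
\[
\cN=\{\nu:\ h^2(\nu,\mu)\le\rho,\ \nu(\beta)\le4\mu(\beta)\}.
\]
The moment constraint excludes alternatives that move a tiny mass arbitrarily
far. Since $\beta$ may be enlarged, any stronger moment constraint can be used.

\begin{corollary}
\label{cor}
In the setting of Theorem~\ref{th:pd}, suppose that the problem for each
$\nu\in\cN$ is well defined and has a unique saddle point $z(\nu)$. For a
seminorm $|\cdot|\le\|\cdot\|$, put
\[
\omega=\sup_{\nu\in\cN}|z(\nu)-z(\mu)|,\qquad
e=\eps+\sup_{\nu\in\cN}|z_{\gamma,\eta}(\nu)-z(\nu)| .
\]
\begin{enumerate}
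\item With probability at least $1-2\delta-n\,\mu\{\beta>2\mu(\beta)/\rho\}$,
\[
|z_{T+1}-z(\mu)|\le\omega+e .
\]
\item For every $0\le\omega'<\omega$ there is $\nu\in\cN$ with the following
property. Any estimator of the saddle point that uses at most $1/(8\rho)$
samples has an error larger than $\omega'/2$ with probability at least $1/4$,
under $\mu$ or under $\nu$.
\end{enumerate}
\end{corollary}

Up to the numerical error $e$ and a factor of two, the one-pass algorithm with
$n$ samples thus meets the lower bound for $n/(Cd^4\log^4(1/\eps))$ samples.
That lower bound applies even to estimators with unlimited memory that know the
distribution to be $\mu$ or $\nu$. The algorithm does not know $\omega$ or how it
scales with $\rho$.

We comment on the hypotheses. Condition~\ref{A1} asks for first moments only.
Theorem~\ref{th:pd} needs no linear regularity of the domains and no interchange
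of expectation and subdifferentiation. Condition~\ref{A2} needs only a crude
upper bound on $\mu(\beta)$, which enters through its logarithm. The last term
of the probability in Corollary~\ref{cor} is at most $n\rho^2\mu(\beta^2)/4$. If
$\beta$ is square integrable, this is of order $1/n$ up to logarithms.

The error $e$ is deterministic, and can be bounded as follows. Take
$\gamma=\eta=\eps$. Suppose that the optimality conditions at $z_\star=z(\nu)$
are realized by a square integrable selection
$v_\star(s)\in\partial u(s,z_\star)$, a weak form of Assumption~3 of \cite{bhs}.
Put $\Theta^2=\|z_\star\|^2+\nu(\|v_\star\|^2)$. Let $z=z_{\eps,\eps}(\nu)$ and
$v(s)=\nabla u_\eps(s,z)$, so that $v(s)\in\partial u(s,z-\eps v(s))$. Subtracting
the optimality conditions at $z$ and $z_\star$ and pairing with $z-z_\star$ gives
\[
D+\eps\big(\|z\|^2+\nu(\|v\|^2)\big)
=\eps\big(\ps{z,z_\star}+\nu(\ps{v,v_\star})\big),
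\]
where $D\ge0$ is the sum of the monotonicity terms of $f$ and $u$. Hence
$\|z\|^2+\nu(\|v\|^2)\le\Theta^2$ and $D\le\eps\Theta^2/4$. So $z$ satisfies the
unregularized optimality conditions with residual at most $\eps\Theta$, the
subgradients being taken within $L^2(\nu)$ distance $\eps\Theta$ of $z$.

If $\Theta$ is bounded on $\cN$, any uniform H\"older error bound for these
conditions therefore bounds $e$ by a multiple of a power of $\eps$. For
instance, if $\nu(f)$ and all the $p(s,\cdot)$ are $m$-strongly convex, then
$\|z-z_\star\|\le\Theta(\eps+\sqrt{\eps/m})$. Constants such as $\Theta$ and $1/m$
affect the loss in sample size only through their logarithms.

\begin{example}
Take the portfolio problem of \cite{bhs}, and add a limit on the loss that must
hold almost surely. Here $s$ is a vector of returns, $f(s,x)=\ps{s,x}^2$,
$L(s)=s^\top$ and $p(s,\lambda)=c\lambda$, where $c>0$ is the target return. The
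function $g(s,\cdot)$ is the indicator of
\[
C_s=\{x\text{ in the probability simplex}:\ \ps{s,x}\ge-c'\}.
\]
Assume that some portfolio $x_0$ lies in every $C_s$. Condition~\ref{A1} holds
with $\beta(s)=2+c+2\|s\|^2$ as soon as the returns have a second moment. The
sets $C_s$ need not be linearly regular.

Choose $\eta\le1/n$ and $\gamma=\eps=\eta^4/B^2$. Let $\nu$ be given by
Theorem~\ref{th:pd}, and write $z=(x,\lambda)=z_{\gamma,\eta}(\nu)$ and
$z_0=(x_0,0)$. We have $\|a(s,z_0)\|\le2\beta(s)$, and the projection $\Pi_s$ onto
$C_s$ satisfies $\ps{x-\Pi_sx,x-x_0}\ge\dist(x,C_s)^2$. Therefore
\[
0=\ps{\nu(a(\cdot,z)),z-z_0}\ge-2B\|z-z_0\|+\eta\|z-z_0\|^2
+\frac1\gamma\int\dist(x,C_s)^2\,\nu(ds).
\]
The integral is thus at most $\gamma B^2/\eta=\eta^3$, and the set
$A=\{s:\dist(x,C_s)>\eta\}$ has $\nu(A)\le\eta\le\rho$. Since
$\sqrt{\mu(A)}\le\sqrt{\nu(A)}+\sqrt{2\rho}$, the computed portfolio satisfies
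\[
\mu\{s:\ \dist(x_{T+1},C_s)>2\eta\}\le6\rho .
\]
For $\eta=n^{-k}$ with any fixed $k\ge1$, the right side is $O(\log^4n/n)$. Up to
logarithms, this is the dependence on $n$ of the scenario approach \cite{cc}. It
is obtained here in one pass, while the objective and the return constraint are
also being estimated.
\end{example}

\section{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

The proof propagates, from round to round, a dual form of the statement that the
answers are exact for a distribution near $\mu$. We first collect some
elementary inequalities and a deviation bound.

Let $[r]=\max(-1,\min(r,1))$ and $\chi(r)=[r]+[r]^2/2$. Then
$\chi(r)\in[-\frac12,\frac32]$, and
\begin{equation}
\label{chi}
\tfrac12\big|[r]\big|\le|\chi(r)|\le\tfrac32\big|[r]\big|,\qquad
|\chi(r)-\chi(r')|\le2\big|[r]-[r']\big| .
\end{equation}
For $r,\hat r\le1$ we have $r\le\chi(r)$, as well as
\begin{align}
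(1+\hat r)_+\,\hat r&\ge\chi(\hat r)+\tfrac29\chi(\hat r)^2,\label{in1}\\
(1+\hat r)_+(r-\hat r)&\le\chi(r)-\chi(\hat r)
 -\tfrac18\big(\chi(r)-\chi(\hat r)\big)^2.\label{in2}
\end{align}
Indeed, $(1+\hat r)_+=1+[\hat r]$, and this factor vanishes unless
$\hat r=[\hat r]$. The left side of \eqref{in1} therefore equals
$\chi(\hat r)+[\hat r]^2/2$. Since $r\le[r]$, the left side of \eqref{in2} is at
most
\[
(1+[\hat r])([r]-[\hat r])=\chi(r)-\chi(\hat r)-\tfrac12([r]-[\hat r])^2 .
\]
Both inequalities now follow from \eqref{chi}.

Let $V_t$ be the space of functions $\ell=\ps{\theta,\Phi_t}$ on $\Xi$. These
spaces increase with $t$ and have dimension at most $q$. Let
\[
\cF_t=\{\chi\circ\ell-\chi\circ\ell':\ \ell,\ell'\in V_t\}.
\]
This class is symmetric, is bounded by $2$, and contains $\chi\circ\ell$ for each
$\ell\in V_t$. For an index set $S$, write
$S(\varphi)=\sum_{i\in S}\varphi(\xi_i)$. Note that $n\ge2TK$ implies
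$n/(4T)\le b\le n/2$.

\begin{lemma}
\label{lem:dev}
With probability at least $1-\delta$, the following hold for all $1\le t\le T$,
$S\in\{I_t,S_t\}$ and $\varphi\in\cF_t$:
\begin{gather}
|S(\varphi)-b\mu(\varphi)|\le\tfrac18S(\varphi^2)+R,\label{dev1}\\
S(\varphi^2)\le2b\mu(\varphi^2)+R,\qquad
b\mu(\varphi^2)\le2S(\varphi^2)+R.\label{dev2}
\end{gather}
\end{lemma}

\begin{proof}
Fix $t$ and $S$, and condition on the samples of the earlier rounds. Then
$\Phi_t$ is fixed, and the samples indexed by $S$ are i.i.d.\ with law $\mu$. Let
$\cF'$ consist of the functions $\varphi$ and $\pm\varphi^2/2$ with
$\varphi\in\cF_t$. It is bounded by $2$. Put $\kappa=1/24$ and
\[
Z=\sup_{\zeta\in\cF'}\big\{S(\zeta-\kappa\zeta^2)-b\mu(\zeta+\kappa\zeta^2)\big\}.
\]
This is measurable, because the functions depend continuously on finitely many
parameters. Take independent copies $\xi_i'$ of the samples and independent
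uniform signs $\sigma_i$. By Jensen's inequality and symmetry,
\[
\bE e^{\kappa Z}\le\bE\sup_{\zeta\in\cF'}e^{\kappa W(\zeta)},\qquad
W(\zeta)=\sum_{i\in S}\Big(\sigma_i\big(\zeta(\xi_i)-\zeta(\xi_i')\big)
-\kappa\big(\zeta(\xi_i)^2+\zeta(\xi_i')^2\big)\Big).
\]
For fixed $\zeta$ and fixed samples, the mean of $e^{\kappa W(\zeta)}$ over the
signs is at most $1$, since $\cosh(\kappa(r-r'))\le e^{\kappa^2(r^2+r'^2)}$.

Consider the half-spaces $\{\theta:\ps{\theta,\Phi_t(s)}\ge k/(8b)\}$, where $s$
is one of the $2b$ samples and $k$ is an integer with $|k|\le8b$. There are at
most $34b^2$ of them. In dimension at most $q$, they produce at most
$(34b^2+1)^q\le(3n)^{2q}$ membership patterns. If two parameters have the same
pattern, their clipped values differ by at most $1/(8b)$ on each sample. By
\eqref{chi}, $\cF'$ thus has a $1/b$-net, for the maximum norm on the samples,
with at most $N=3(3n)^{4q}$ elements. Passing to the net changes $W$ by at most
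$2+8\kappa\le3$. So $\bE e^{\kappa Z}\le Ne^{3\kappa}$, and with probability at
least $1-\delta/(2T)$,
\[
Z\le R_0:=24\log(2TN/\delta)+3 .
\]
As $7T\le3n$, we have $3R_0\le72(4q+1)\log(3n/\delta)\le R$.

Suppose $Z\le R_0$, and write $X=S(\varphi^2)$ and $X'=b\mu(\varphi^2)$. Taking
$\zeta=\pm\varphi^2/2$, for which $\zeta^2\le\varphi^2$, gives
$|X-X'|\le(X+X')/12+2R_0$. Hence $X\le2X'+3R_0$ and $X'\le2X+3R_0$, which proves
\eqref{dev2}. Taking $\zeta=\pm\varphi$ gives
\[
|S(\varphi)-b\mu(\varphi)|\le(X+X')/24+R_0\le X/8+9R_0/8,
\]
which proves \eqref{dev1}. A union bound over the $2T$ blocks finishes the proof.
\end{proof}

The next lemma is the core of the argument. Its error term grows by $R$ in each
round. Losing a constant factor in each round instead would lead to a bound
exponential in $T$.

\begin{lemma}
\label{lem:inv}
On the event of Lemma~\ref{lem:dev}, for each $t=1,\dots,T$, the program
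\eqref{qp} is feasible and its solution has nonnegative weights. The probability
measure
\[
\nu_t=\frac1b\Big(\sum_{i\in S_t}w_i\delta_{\xi_i}
+\sum_{j\in E_t}\alpha_j\delta_{\xi_j}\Big)
\]
satisfies $\nu_t(\Phi_t)=Y_t$. For every $\ell\in V_t$ such that $\ell(\xi_j)\le1$
for all $j\in S_t\cup E_t$,
\begin{equation}
\label{inv}
b\,\nu_t(\ell)\le b\,\mu(\chi\circ\ell)+tR .
\end{equation}
\end{lemma}

\begin{proof}
We argue by induction on $t$, with $S_0=O_0=\emptyset$.

\emph{An auxiliary program.} Modify \eqref{qp} by requiring $w_i\ge0$ for all
$i\in S_t$, and by letting $\alpha$ be indexed by the larger set
\[
A=E_t\cup S_{t-1}\cup S_t=E_t\cup O_{t-1}\cup O_t .
\]
This program is feasible. For $t=1$, take $w=1$ and $\alpha=0$. For $t\ge2$, take
$w=0$ and let $\alpha$ be the weights of $b\nu_{t-1}$. The cost is coercive and
the constraints are linear, so there is a solution $(\hat w,\hat\alpha)$ with a
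Lagrange multiplier $\hat\theta$ for the equality constraint. With
$\hat\ell=\ps{\hat\theta,\Phi_{t-1}}\in V_{t-1}$, the optimality conditions are
\begin{equation}
\label{kkt}
\hat w_i=(1+\hat\ell(\xi_i))_+\ \ (i\in S_t),\qquad
\hat\ell(\xi_j)\le1,\ \ \hat\alpha_j(1-\hat\ell(\xi_j))=0\ \ (j\in A).
\end{equation}
Put $\hat\varphi=\chi\circ\hat\ell$. Then
\begin{equation}
\label{old}
b\ps{\hat\theta,Y_{t-1}}\le b\mu(\hat\varphi)+(t-1)R .
\end{equation}
For $t\ge2$, this is \eqref{inv} at rank $t-1$, which applies because $A$ contains
$S_{t-1}\cup E_{t-1}$. For $t=1$, the function $\hat\ell$ is a constant $r\le1$, and
\eqref{old} is the inequality $r\le\chi(r)$.

\emph{The multiplier is small on the ordinary samples.} Pair the equality
constraint with $\hat\theta$. By \eqref{kkt} and \eqref{in1},
\[
b\ps{\hat\theta,Y_{t-1}}
=\sum_{i\in S_t}\hat w_i\hat\ell(\xi_i)+\sum_{j\in A}\hat\alpha_j
\ge S_t(\hat\varphi)+\tfrac29S_t(\hat\varphi^2).
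\]
By \eqref{old} and \eqref{dev1}, the left side is at most
$S_t(\hat\varphi)+\frac18S_t(\hat\varphi^2)+tR$. Hence
$S_t(\hat\varphi^2)\le\frac{72}{7}tR\le11TR$. Let $\tau\in\{t-1,t\}$ with
$\tau\ge1$, so that $\hat\ell\in V_\tau$. Two applications of \eqref{dev2} give
\begin{equation}
\label{pilot}
b\mu(\hat\varphi^2)\le23TR,\qquad I_\tau(\hat\varphi^2)\le47TR .
\end{equation}

Suppose that $|\hat\ell(\xi_i)|\ge1$ for some $i\in O_\tau$. As $i$ is ordinary,
$I_{\tau,k}(\hat\ell^2)\ge\hat\ell(\xi_i)^2\ge1$ for at least $K/2$ groups. In each
of these groups $I_{\tau,k}([\hat\ell]^2)\ge1$, because either one term equals $1$
or no term is clipped. By \eqref{chi},
$I_\tau(\hat\varphi^2)\ge K/8\ge50TR$, contradicting \eqref{pilot}. Therefore
\begin{equation}
\label{small}
|\hat\ell(\xi_i)|<1\qquad\text{for all } i\in O_{t-1}\cup O_t .
\end{equation}

\emph{Back to the actual program.} By \eqref{kkt} and \eqref{small}, $\hat\alpha$
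vanishes outside $E_t$, and $\hat w_i=1+\hat\ell(\xi_i)>0$ on $O_t$. So
$(\hat w,\hat\alpha)$ is feasible for \eqref{qp} and satisfies its optimality
conditions with the multiplier $\hat\theta$. In a convex program, a multiplier for
one solution is a multiplier for all solutions. The solution $(w,\alpha)$ chosen
by the oracle thus satisfies $w=\hat w\ge0$ and $\alpha_j(1-\hat\ell(\xi_j))=0$.
The constraint and the definition of $y_t$ give $\nu_t(\Phi_t)=Y_t$. The first
coordinate of this identity shows that $\nu_t$ has mass one.

\emph{The new inequality.} Let $\ell$ be as in the statement, and let
$\varphi=\chi\circ\ell-\hat\varphi\in\cF_t$. Writing $\ell=\hat\ell+(\ell-\hat\ell)$,
\[
b\nu_t(\ell)=b\ps{\hat\theta,Y_{t-1}}
+\sum_{i\in S_t}(1+\hat\ell(\xi_i))_+\big(\ell(\xi_i)-\hat\ell(\xi_i)\big)
+\sum_{j\in E_t}\alpha_j\big(\ell(\xi_j)-1\big).
\]
The last sum is nonpositive. By \eqref{in2} and \eqref{dev1}, the middle sum is at
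most $S_t(\varphi)-\frac18S_t(\varphi^2)\le b\mu(\varphi)+R$. On adding
\eqref{old}, the terms $b\mu(\hat\varphi)$ cancel and \eqref{inv} follows.
\end{proof}

We now construct $\nu$, working on the event of Lemma~\ref{lem:dev} with the
samples fixed. Write $\Phi=\Phi_T$ and $A=S_T\cup E_T$. Choose a measurable set
$\Xi_0$ on which $\Phi$ is bounded and such that
$b\mu(\Xi\setminus\Xi_0)\le1$. For $Y\in\bR^q$, let $J(Y)$ be the infimum of
\[
\frac b2\,\mu\big((w-1)^2\big)+\sum_{j\in A}\alpha_j
\]
over measurable $w:\Xi\to[0,2]$ vanishing outside $\Xi_0$ and
$\alpha\in\bR_+^A$, subject to
\[
b\mu(w\Phi)+\sum_{j\in A}\alpha_j\Phi(\xi_j)=Y .
\]
The admissible pairs $(w,\alpha)$ with cost below a given level form a weakly
compact subset of $L^2(\mu)\times\bR^A$, and the left side of the constraint is
linear and weakly continuous on it. So the infimum is attained when it is finite,
and $J$ is proper, convex and lower semicontinuous.

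Let $\ell=\ps{\theta,\Phi}$. If $\ell(\xi_j)>1$ for some $j\in A$, then letting
$\alpha_j\to\infty$ shows that the conjugate $J^\star(\theta)$ is infinite.
Otherwise, take $\alpha=0$ and $w=1+[\ell]$ on $\Xi_0$. The function
$w\ell-\frac12(w-1)^2$ is at least $\chi\circ\ell$ on $\Xi_0$. Elsewhere it equals
$-\frac12\ge\chi\circ\ell-2$. Using \eqref{inv},
\[
J^\star(\theta)\ge b\mu(\chi\circ\ell)-2\ge\ps{\theta,bY_T}-TR-2 .
\]
The Fenchel--Moreau theorem gives $J(bY_T)\le TR+2\le b\rho$.

Let $(w,\alpha)$ attain $J(bY_T)$, and put $a_j=\alpha_j/b$ and
$\nu=w\mu+\sum_{j\in A}a_j\delta_{\xi_j}$. Then $\nu(\Phi)=Y_T$, so $\nu$ is a
probability measure that reproduces all the answers, and $\sum_ja_j\le\rho$.
Since $\nu\ge w\mu$ and $|\sqrt w-1|\le|w-1|$,
\[
h^2(\nu,\mu)\le1-\mu(\sqrt w)
=\tfrac12\mu\big((\sqrt w-1)^2\big)+\tfrac12\sum_ja_j
\le\frac{J(bY_T)}{b}\le\rho .
\]

It remains to count the samples kept, which does not involve the event of
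Lemma~\ref{lem:dev}. Condition on the rounds before $t$, and fix $i\in S_t$ and
$k$. The $b/K+1$ vectors $v_j=\Phi_t(\xi_j)$, $j\in I_{t,k}\cup\{i\}$, are
exchangeable. Let $\Gamma=\sum_jv_jv_j^\top$, with pseudo-inverse $\Gamma^+$. The
numbers $v_j^\top\Gamma^+v_j$ sum to at most $q$, so at most $2q$ of them exceed
$1/2$. If $v_i^\top\Gamma^+v_i\le1/2$, then $2v_iv_i^\top\preceq\Gamma$, that is,
$v_iv_i^\top\preceq\Gamma_{t,k}$. This last inequality therefore fails with
probability at most $2qK/b$. By Markov's inequality, it fails for more than $K/2$
groups with probability at most $4qK/b$. Summing over $i$ and $t$ gives
$\bE|E_T|\le4qKT$. \qed

\section{Proofs of Theorem~\ref{th:pd} and Corollary~\ref{cor}}
\label{sec:proof2}

We first bound $a$. Let $z^0=\prox_{u(s,\cdot)}(0)$. Then
$-z^0\in\partial u(s,z^0)$, so $\nabla u_\gamma(s,(1-\gamma)z^0)=-z^0$. The
Lipschitz property gives $\|\nabla u_\gamma(s,z)\|\le(\|z\|+\|z^0\|)/\gamma$. With
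Condition~\ref{A1},
\begin{equation}
\label{growth}
\|a(s,z)\|\le4\gamma^{-1}\beta(s)(1+\|z\|).
\end{equation}

Let $\nu$ be a probability measure with $\nu(\beta)<\infty$. The function
$\sF_\nu(x)=\nu(f(\cdot,x)-f(\cdot,0))$ is finite and convex, and
$\nu(\wn f(\cdot,x))\in\partial\sF_\nu(x)$. The saddle points of the regularized
Lagrangian, taken up to an additive constant, are the zeros of
\[
\sM_\nu(z)=\begin{bmatrix}\partial\sF_\nu(x)+\nu(L)^\top\lambda\\
-\nu(L)x\end{bmatrix}+\nu(\nabla u_\gamma(\cdot,z))+\eta z .
\]
This operator is the sum of a subdifferential and a Lipschitz, $\eta$-strongly
monotone map. It is therefore maximal monotone, with a unique zero
$z_{\gamma,\eta}(\nu)$. Moreover, $\nu(a(\cdot,z))\in\sM_\nu(z)$ for all $z$.

By Markov's inequality, $\max_i\beta(\xi_i)\le n\mu(\beta)/\delta$ with probability
at least $1-\delta$. On the intersection of this event with that of
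Theorem~\ref{th:main}, the measure $\nu$ satisfies
\[
\nu(\beta)\le2\mu(\beta)+\max_i\beta(\xi_i)\le B\le1/\eps .
\]
The rest of the argument is deterministic. By \eqref{exact},
$y_t\in\sM_\nu(z_t)$ for all $t$. Strong monotonicity then shows that
$z_{\gamma,\eta}(\nu)$ lies in every $\cK_t$. As $z_{T+1}\in\cK_T$, it suffices to
prove that the diameter $\Delta$ of $\cK_T$ is at most $\eps$. Assume $\Delta>0$.

Put $\Lambda=4\eps^{-3}$. The ball added in round $t$ passes through $z_t$. By
\eqref{growth}, its diameter $\|y_t\|/\eta$ is at most $\Lambda(1+\|z_t\|)$. In
particular, $\cK_1$ contains $0$ and has diameter at most $\Lambda$. Hence
$\|z_t\|\le\Lambda$ for all $t$, and every ball has radius at most $\Lambda^2$.

Take two points of $\cK_T$ at distance $\Delta$. In any ball of radius $r$
containing both, their midpoint is within
$\sqrt{r^2-\Delta^2/4}\le r-\Delta^2/(8r)$ of the center. So $\cK_T$ contains a ball
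of radius $\Delta^2/(8\Lambda^2)$.

Gr\"unbaum's theorem \cite{grunbaum} states that a half-space whose boundary
passes through the center of gravity of a convex body contains at most a fraction
$1-\mathrm e^{-1}$ of its volume. Thus
$\vol\cK_T\le(1-\mathrm e^{-1})^{T-1}\vol\cK_1$. Since $\eps\le1/4$, we have
$T-1\ge33\,d\log(1/\eps)$, and comparing volumes gives
\[
\frac{\Delta^2}{8\Lambda^2}\le\frac\Lambda2(1-\mathrm e^{-1})^{(T-1)/d}
\le\frac\Lambda2\,\eps^{15}.
\]
Hence $\Delta^2\le256\,\eps^6\le\eps^2$. The bounds on $\rho$ and on the number of
samples kept follow from \eqref{param}, because $q=1+dT$ and
$3n/\delta\le1/\eps$. This proves Theorem~\ref{th:pd}.

For the first part of Corollary~\ref{cor}, the form of $\nu$ gives
$\nu(\beta)\le2\mu(\beta)+\rho\max_i\beta(\xi_i)$. So $\nu\in\cN$ unless some
$\beta(\xi_i)$ exceeds $2\mu(\beta)/\rho$. The claim follows from
Theorem~\ref{th:pd} and the triangle inequality.

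The second part is Le Cam's two-point argument. Choose $\nu\in\cN$ with
$|z(\nu)-z(\mu)|>\omega'$. For $m\le1/(8\rho)$, the total variation distance between
$\mu^{\otimes m}$ and $\nu^{\otimes m}$ is at most
$\sqrt{1-(1-\rho)^{2m}}\le\sqrt{2m\rho}\le1/2$. An estimate cannot be within
$\omega'/2$ of both saddle points. The two error probabilities therefore sum to at
least $1/2$. \qed

\begin{remark}
Theorem~\ref{th:main} fails if no sample is kept between rounds and queries can
only be evaluated on samples. Let $\mu$ be uniform on $\{0,1\}^{T-1}$. By asking
for the masses of nested subcubes, a procedure finds in $T-1$ rounds a point $s_0$
to which any consistent $\nu$ gives positive mass. Let the last query be the
indicator of $s_0$ times a hidden random sign. An exact answer reveals the sign,
but $s_0$ occurs among the remaining samples with probability at most
$n2^{1-T}$.
\end{remark}

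\begin{remark}
The radius in Theorem~\ref{th:main} cannot be of smaller order than $q/n$. A
single round can ask for a whole distribution on $q$ points, and the minimax
error for that task in total variation is of order $\sqrt{q/n}$ \cite{hjw}. We do
not claim that the additional factor $T^2\log n$, or the resulting powers of $d$,
are optimal. The numerical constants are large, and the work per sample is much
greater than in \cite{bhs}. The centers of gravity in \eqref{algo} consume no
samples, and can be replaced by approximate ones computed by random walks
\cite{bv}, at the price of a larger constant in $T$.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{ads1} F.~Areces, J.~Duchi and M.~Sommers. Finding a stationary point of a
stochastic convex problem. arXiv:2607.06883, 2026.

\bibitem{ads2} F.~Areces, J.~Duchi and M.~Sommers. Random tilts to find stationary
points in stochastic convex optimization. arXiv:2609.17798, 2026.

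\bibitem{bc} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}. Springer, 2011.

\bibitem{bv} D.~Bertsimas and S.~Vempala. Solving convex programs by random walks.
\emph{J. ACM}, 51, 2004.

\bibitem{bh} P.~Bianchi and W.~Hachem. Dynamical behavior of a stochastic
forward-backward algorithm using random monotone operators. \emph{J. Optim. Theory
Appl.}, 171, 2016.

\bibitem{bhs} P.~Bianchi, W.~Hachem and A.~Salim. A fully stochastic primal-dual
algorithm. \emph{Optim. Lett.}, 15, 2021.

\bibitem{bls} S.~Bubeck, Y.~T. Lee and M.~Singh. A geometric alternative to
Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.

\bibitem{cc} G.~Calafiore and M.~C. Campi. Uncertain convex programs: randomized
solutions and confidence levels. \emph{Math. Program.}, 102, 2005.

\bibitem{cp} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex
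problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40, 2011.

\bibitem{clmmps} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford.
Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem{cpes} P.~L. Combettes and J.-C. Pesquet. Stochastic approximations and
perturbations in forward-backward splitting for monotone operators. \emph{Pure Appl.
Funct. Anal.}, 1, 2016.

\bibitem{condat} L.~Condat. A primal-dual splitting method for convex optimization
involving Lipschitzian, proximable and linear composite terms. \emph{J. Optim. Theory
Appl.}, 158, 2013.

\bibitem{ddj} D.~Davis, D.~Drusvyatskiy and L.~Jiang. Asymptotic normality and
optimality in nonsmooth stochastic approximation. \emph{Ann. Statist.}, 52, 2024.

\bibitem{ds} J.-C. Deville and C.-E. S\"arndal. Calibration estimators in survey
sampling. \emph{J. Amer. Statist. Assoc.}, 87, 1992.

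\bibitem{dl} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II.
\emph{Ann. Statist.}, 19, 1991.

\bibitem{dr} J.~Duchi and F.~Ruan. Asymptotic optimality in stochastic optimization.
\emph{Ann. Statist.}, 49, 2021.

\bibitem{fgv} V.~Feldman, C.~Guzm\'an and S.~Vempala. Statistical query algorithms for
mean vector estimation and stochastic convex optimization. In \emph{SODA}, 2017.

\bibitem{fgks} R.~Frostig, R.~Ge, S.~M. Kakade and A.~Sidford. Competing with the
empirical risk minimizer in a single pass. In \emph{COLT}, 2015.

\bibitem{grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies
by hyperplanes. \emph{Pacific J. Math.}, 10, 1960.

\bibitem{hjw} Y.~Han, J.~Jiao and T.~Weissman. Minimax estimation of discrete
distributions under $\ell_1$ loss. \emph{IEEE Trans. Inform. Theory}, 61, 2015.

\bibitem{houbiers} M.~Houbiers. Towards a social statistical database and unified
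estimates at Statistics Netherlands. \emph{J. Off. Stat.}, 20, 2004.

\bibitem{jp} L.~Jiang and A.~Pananjady. Instance-optimal stochastic convex
optimization: Can we improve upon sample-average and robust stochastic approximation?
arXiv:2603.25657, 2026.

\bibitem{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries.
\emph{J. ACM}, 45, 1998.

\bibitem{khamaru} K.~Khamaru. Stochastic optimization with constraints: A
non-asymptotic instance-dependent analysis. arXiv:2404.00042, 2024.

\bibitem{lrs} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss:
Localization through offset Rademacher complexity. In \emph{COLT}, 2015.

\bibitem{nor} A.~Nemirovski, S.~Onn and U.~G. Rothblum. Accuracy certificates for
computational problems with convex structure. \emph{Math. Oper. Res.}, 35, 2010.

\bibitem{vu} B.~C. V\~u. A splitting algorithm for dual monotone inclusions involving
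cocoercive operators. \emph{Adv. Comput. Math.}, 38, 2013.

\bibitem{zcdl} Y.~Zhu, S.~Chatterjee, J.~Duchi and J.~Lafferty. Local minimax
complexity of stochastic convex optimization. arXiv:1605.07596, 2016.

\end{thebibliography}

\end{document}
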